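# A Fourth-Power Lower Bound on the Anchor Weights of a Hybrid Method for Monotone Lipschitz Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we examine how far inverse-strong monotonicity can be relaxed in the anchored hybrid scheme of [1], which has step sizes $\lambda_n$ and anchor weights $t_n\in(0,1)$. Let the nonexpansive mapping in the scheme be the identity. We show that the scheme converges strongly for every solvable inclusion with a monotone $L$-Lipschitz mapping and a maximal monotone mapping, provided that $t_n\ge(10\lambda_nL)^4$, $t_n=o(\lambda_n^2)$ and $\sum\lambda_n^2=\infty$. This holds although its half-spaces may exclude every solution. Then we show by an affine example in the plane that the fourth power is sharp: for nonincreasing, nonsummable steps with $\lambda_0L\le1$, the scheme fails if eventually $t_n\le(\lambda_nL/4)^4$. Finally, we apply the convergence theorem to common fixed points of a nonexpansive mapping and a Lipschitz pseudocontraction.

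## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is single-valued and $M:H\to2^H$ is maximal monotone, with resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$. We write $VI(H,A,M)$ for the solution set of the variational inclusion
$$0\in Au+Mu,\tag{1.1}$$
and $F(T)$ for the fixed point set of a mapping $T$.

**Special Cases**

(1) If $M$ is the normal cone of a closed convex set, (1.1) is the variational inequality for $A$ over that set.

(2) If $M=0$ and $A=I-U$, (1.1) asks for a fixed point of $U$. Here $A$ is monotone exactly when $U$ is pseudocontractive.

Recall that $A$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. The paper [1] introduced the scheme
$$\begin{cases}
x_0\in H,\\
y_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\\
z_n=t_nx_0+(1-t_n)Ty_n,\\
C_n=\{v:\|z_n-v\|^2\le\|x_n-v\|^2+t_n(\|x_0\|^2+2\langle x_n-x_0,v\rangle)\},\\
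Q_n=\{v:\langle x_n-v,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}\tag{1.2}$$
where $P$ denotes the metric projection. It is a forward–backward version of the anchored hybrid method of Martinez-Yanes and Xu [2], which builds on [3, 4].

**Theorem A** [1, Theorem 3.1] *Suppose that $A$ is $\alpha$-inverse-strongly monotone, $T$ is nonexpansive and $F(T)\cap VI(H,A,M)\neq\emptyset$. If $t_n\in(0,1)$, $t_n\to0$ and the $\lambda_n$ stay in a compact subset of $(0,2\alpha)$, then $x_n\to P_{F(T)\cap VI(H,A,M)}x_0$.*

The proof rests on the fact that $C_n\cap Q_n$ contains the solutions. This containment is also a hypothesis of the general frameworks in [3, 5], and it fails when $A$ is only monotone and Lipschitz. Hybrid methods for such mappings restore it by changing the scheme. Nadezhkina and Takahashi [6] add an extragradient step. Malitsky and Semenov [7] evaluate $A$ at an earlier point and put memory terms into $C_n$.

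For iterations without the projection onto $C_n\cap Q_n$, an anchor is known to compensate for the lack of inverse-strong monotonicity. See Bruck [8], Bakushinskii and Polyak [9] and, for recent rates, Cai and Zheng [10]. There the weight absorbs the expansion of the forward step, so it is typically of order $\lambda_n^2$ or larger. In (1.2), weights of that size can stop the iteration altogether (Proposition 4.1).

In this paper, we take $T=I$ and leave (1.2) otherwise unchanged. We prove that weights of order $\lambda_n^4$ already make the scheme work for monotone Lipschitz mappings (Theorem 3.1), and that this order cannot be lowered (Theorem 4.1). In particular, suppose that $\lambda_n\downarrow0$, $10\lambda_0L<1$, $\sum\lambda_n^2=\infty$ and $t_n=(10\lambda_nL)^q$ with $q>0$. Then the scheme solves every solvable inclusion (1.1) with monotone $L$-Lipschitz $A$ **if and only if $2<q\le4$**.

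So the anchor, which the proof of Theorem A does not need, is indispensable for this larger class. Neither the restriction on $T$ nor the restriction on the weights can simply be dropped (Proposition 4.2). We do not claim that the scheme is faster than those of [6, 7].

Convergence can take place while the solution lies outside all but finitely many $Q_n$ (Remark 4.1), so the usual proof is not available. From [8, 9] we take the idea of comparing the iterates with the regularization path of Browder [11]. The new ingredient is a family of probability measures on this path whose barycenters lie in $C_n\cap Q_n$ and replace the solutions in the argument.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The following standard facts are used below.

**Lemma 2.1** [12] *A maximal monotone mapping has everywhere defined nonexpansive resolvents and a closed convex set of zeros. If $(u_n,\eta_n)$ lie in its graph, $u_n\rightharpoonup u$ and $\eta_n\to\eta$, then $(u,\eta)$ lies in its graph. Every monotone mapping has a maximal monotone extension. If $A:H\to H$ is monotone and Lipschitz, then $A+M$ is maximal monotone.*

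The next lemma shows that the anchor acts as a tolerance. A similar expansion appears in [5, Lemma 7.1].

**Lemma 2.2** *In (1.2), let $t_n\in[0,1)$ and put*
$$g_n=x_n-Ty_n,\qquad \varepsilon_n=t_n\|Ty_n-x_0\|^2+\frac{t_n}{1-t_n}\|x_n\|^2 .$$
*Then*
$$C_n=\{v:\|Ty_n-v\|^2\le\|x_n-v\|^2+\varepsilon_n\}.\tag{2.1}$$
*If $g_n\ne0$, this means*
$$C_n=\Big\{v:\Big\langle-\frac{g_n}{\|g_n\|},v-x_n\Big\rangle\ge D_n\Big\},\qquad D_n=\frac{\|g_n\|^2-\varepsilon_n}{2\|g_n\|}.\tag{2.2}$$
*If $x_n\in C_n$, then $x_{n+1}=x_n$. Whenever $x_{n+1}$ is defined, $C_n\cap Q_n\subset Q_{n+1}$ and*
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.\tag{2.3}$$

**Proof** The left side of the inequality defining $C_n$ equals
$$t_n\|x_0-v\|^2+(1-t_n)\|Ty_n-v\|^2-t_n(1-t_n)\|Ty_n-x_0\|^2.$$
The right side equals $t_n\|x_0-v\|^2+(1-t_n)\|x_n-v\|^2+t_n\|x_n\|^2$. This gives (2.1), and expanding gives (2.2). The other assertions follow from $x_n=P_{Q_n}x_0$, $x_{n+1}\in Q_n$ and the variational characterization of the projection. ∎

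The next lemma is a finite case of the extension theorem of Debrunner and Flor [13].

**Lemma 2.3** *Every finite monotone set $\{(u_k,\eta_k)\}\subset H\times H$ lies in the graph of a maximal monotone mapping $B$ with $B0\ne\emptyset$.*

**Proof** For probability vectors $a,a'$ put $f(a,a')=\sum_{k,j}a_ka'_j\langle\eta_k-\eta_j,u_k\rangle$. Then
$$f(a,a)=\tfrac12\sum_{k,j}a_ka_j\langle\eta_k-\eta_j,u_k-u_j\rangle\ge0.$$
By von Neumann's minimax theorem, some $a'$ satisfies $f(a,a')\ge0$ for all $a$. Hence the set stays monotone when $(0,\sum_ja'_j\eta_j)$ is added to it. Take a maximal monotone extension. ∎

We also need some familiar properties of the regularization path.

**Lemma 2.4** *Let $B$ be maximal monotone with $B0\neq\emptyset$, $0\notin B0$ and $0\in Bp$. For $\mu>0$ let $b_\mu=J_{B,1/\mu}0$, so that $-\mu b_\mu\in Bb_\mu$ and $b_\mu\ne0$. Then:*

*(i) $\|b_\mu\|^2+\|b_\mu-p\|^2\le\|p\|^2$;*

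*(ii) $b_\mu$ is continuous in $\mu$, and $b_\mu\to0$ as $\mu\to\infty$;*

*(iii) if $\|b_\mu\|<\|b_{\mu'}\|$, then $\mu\|b_\mu\|\ge\mu'\|b_{\mu'}\|$ and $\mu>\mu'$.*

*In particular, $\|b_\mu\|$ is nonincreasing in $\mu$, and $R:=\lim_{\mu\downarrow0}\|b_\mu\|$ lies in $(0,\|p\|]$.*

**Proof** Monotonicity gives $\langle b_\mu,b_\mu-p\rangle\le0$, which is (i). For $\xi\in B0$ it gives $\mu\|b_\mu\|\le\|\xi\|$, so $b_\mu\to0$ as $\mu\to\infty$. It also gives
$$\langle\mu b_\mu-\mu'b_{\mu'},b_\mu-b_{\mu'}\rangle\le0.$$
This implies $\mu\|b_\mu-b_{\mu'}\|\le|\mu-\mu'|\,\|p\|$, which completes (ii). By the Cauchy–Schwarz inequality it also implies $(\mu\|b_\mu\|-\mu'\|b_{\mu'}\|)(\|b_\mu\|-\|b_{\mu'}\|)\le0$, and (iii) follows. ∎

## 3. Strong convergence theorem

In the definition and the two lemmas below, $L>0$ is fixed and $B$, $b_\mu$, $R$ are as in Lemma 2.4.

**Definition 3.1** Let $\nu$ be a finitely supported probability measure on the parameters $\mu\in(0,\infty)$, with expectation $E$. Its *barycenter* is $Eb_\mu$. Let $s\ge0$, suppose that $\|b_\mu\|^2>s$ on the support of $\nu$, and put
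$$\sigma=(E\|b_\mu\|^2)^{1/2},\qquad h=(\sigma^2-s)^{1/2}.$$
We call $\nu$ *balanced at level $s$* if, in addition,
$$E\big[\mu\|b_\mu\|\big]=Lh,\qquad E\big[\mu(\|b_\mu\|^2-s)\big]\ge\frac{2Lh^3}{3\sigma}.\tag{3.1}$$

**Lemma 3.1** *Let $0=s_0\le s_1\le\dots\le s_m<R^2$. There are measures balanced at the levels $s_0,\dots,s_m$ whose barycenters $c_0,\dots,c_m$ satisfy, for $n<m$,*
$$c_n=\beta_nc_{n+1}+(1-\beta_n)w_n\quad\text{with}\quad0<\beta_n\le1,\quad\|w_n\|^2\le s_{n+1}.\tag{3.2}$$

**Proof** Choose $\mu_*>0$ so small that $s_*:=\|b_{\mu_*}\|^2(1-\mu_*^2/L^2)>s_m$. The point mass at $\mu_*$ is balanced at level $s_*$, with $h=h_*:=\mu_*\|b_{\mu_*}\|/L$.

Next, we show how to lower the level. Let $\nu$ be balanced at level $s>0$, and let $s'=s-\Delta\ge0$ with $0<\Delta<h^2$. By Lemma 2.4(ii) there is $\hat\mu$ with $\|b_{\hat\mu}\|^2=s$. By Lemma 2.4(iii) and (3.1), $\hat\mu\|b_{\hat\mu}\|\ge Lh$. For $\kappa\in[0,1]$ consider $\nu'=(1-\kappa)\nu+\kappa\delta_{\hat\mu}$ at level $s'$, and mark its quantities by primes. Then
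$$\sigma'^2=(1-\kappa)\sigma^2+\kappa s,\qquad h'^2=(1-\kappa)h^2+\Delta,$$
$$E'\big[\mu\|b_\mu\|\big]=(1-\kappa)Lh+\kappa\hat\mu\|b_{\hat\mu}\|\ge Lh.$$
The last expectation is smaller than $Lh'$ at $\kappa=0$ and larger than $Lh'$ at $\kappa=1$. Fix $\kappa\in(0,1)$ at which it equals $Lh'$. Then $h'\ge h$, and the first condition in (3.1) holds for $\nu'$.

To check the second condition, note that $\|b_\mu\|$ is nonincreasing in $\mu$. Chebyshev's sum inequality therefore gives
$$Lh'=E'\big[\mu\|b_\mu\|\big]\le E'[\mu]\,E'\|b_\mu\|\le\sigma'E'[\mu].$$
Put $z=\sqrt{1-\kappa}\,h$. Using $\Delta=h'^2-z^2$ and $\sigma'\ge\sqrt{1-\kappa}\,\sigma$, we obtain
$$\begin{aligned}
E'\big[\mu(\|b_\mu\|^2-s')\big]&=(1-\kappa)E\big[\mu(\|b_\mu\|^2-s)\big]+\Delta E'[\mu]\\
&\ge\frac L{\sigma'}\Big(\frac23z^3+h'^3-z^2h'\Big)\ge\frac{2Lh'^3}{3\sigma'},
\end{aligned}$$
because $z^2h'\le\frac23z^3+\frac13h'^3$. Thus $\nu'$ is balanced at level $s'$.

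Since $h$ never decreases in this process, every step of length less than $h_*^2$ is allowed. Finitely many steps lead from $s_*$ successively to $s_m,s_{m-1},\dots,s_0$. Between the levels $s_{n+1}$ and $s_n$, only points with $\|b_\mu\|^2\le s_{n+1}$ are added, and the old measure keeps a positive weight. This proves (3.2). If $s_n=s_{n+1}$, we keep the same measure and take $\beta_n=1$, $w_n=0$. ∎

**Lemma 3.2** *Let $c$ be the barycenter of a measure balanced at level $\|x\|^2$, and suppose that $\langle x,c\rangle\ge\|x\|^2$. Let $\eta\in By$ and $\lambda>0$ satisfy*
$$\|\lambda\eta-(x-y)\|\le\lambda L\|x-y\|.$$
*If $(10\lambda L)^4\le t<1$, then $\|y-c\|^2<\|x-c\|^2+t\|y\|^2$.*

**Proof** Put $s=\|x\|^2$, $g=x-y$ and $\ell=\lambda L<1/10$. Monotonicity of $B$ gives $\langle\eta+\mu b_\mu,y-b_\mu\rangle\ge0$. Also $2\langle b_\mu,b_\mu-x\rangle\ge\|b_\mu\|^2-s$. Hence
$$\begin{aligned}
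2\langle g,y-b_\mu\rangle&\ge2\lambda\mu\langle b_\mu,b_\mu-x+g\rangle-2\ell\|g\|\,\|y-b_\mu\|\\
&\ge\lambda\mu(\|b_\mu\|^2-s)-2\lambda\mu\|b_\mu\|\,\|g\|-2\ell\|g\|\big(\|x-b_\mu\|+\|g\|\big).
\end{aligned}$$
By assumption, $E\|x-b_\mu\|^2=s-2\langle x,c\rangle+\sigma^2\le h^2$. Put
$$\Phi=\|x-c\|^2-\|y-c\|^2+t\|y\|^2=\|g\|^2+2\langle g,y-c\rangle+t\|y\|^2.$$
Taking expectations and using (3.1), we get
$$\Phi\ge(1-2\ell)\|g\|^2-4\ell h\|g\|+\frac{2\ell h^3}{3\sigma}+t\|y\|^2.$$
Now $1-2\ell>\frac23+\frac18$, and
$$\tfrac23\|g\|^2-4\ell h\|g\|\ge-6\ell^2h^2,\qquad\tfrac18\|g\|^2+t\|y\|^2\ge\tfrac t9(\|g\|+\|y\|)^2\ge\tfrac t9s.$$
With $u=h/\sigma\in(0,1]$ we have $s=\sigma^2(1-u^2)$, and therefore
$$\frac\Phi{\sigma^2}\ge\frac t9(1-u^2)-\frac23\ell u^2(9\ell-u).$$
If $u>9\ell$, the right side is positive. If $u\le9\ell$, then $1-u^2>0.19$, so the first term exceeds $200\ell^4$. The subtracted term is largest at $u=6\ell$, where it equals $72\ell^4$. So $\Phi>0$ in both cases. ∎

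**Theorem 3.1** *Let $A:H\to H$ be monotone and $L$-Lipschitz, where $L>0$. Let $M$ be maximal monotone with $VI(H,A,M)\ne\emptyset$. Assume that $\lambda_n>0$ and*
$$(10\lambda_nL)^4\le t_n<1\quad\text{for all }n,\tag{3.3}$$
$$\sum_{n:\ t_n\le\delta\lambda_n^2}\lambda_n^2=\infty\quad\text{for every }\delta>0.\tag{3.4}$$
*Then, for every $x_0$, the sequence (1.2) with $T=I$ is well defined and converges strongly to $p=P_{VI(H,A,M)}x_0$.*

Condition (3.4) holds, for example, if $t_n=o(\lambda_n^2)$ and $\sum\lambda_n^2=\infty$.

**Proof** If $x_0$ is a solution, then $y_n=x_n=x_0$ for all $n$. So let $d=\|p-x_0\|>0$. Whenever $x_n$ is defined, put $\eta_n=g_n/\lambda_n+Ay_n-Ax_n$. Then
$$\eta_n\in(A+M)y_n,\qquad\|\lambda_n\eta_n-g_n\|\le\lambda_nL\|g_n\|.\tag{3.5}$$

We first claim that if $x_0,\dots,x_N$ are defined, then so is $x_{N+1}$, and
$$\|x_{N+1}-x_0\|<d,\qquad\|x_N-p\|\le2\big(d^2-\|x_N-x_0\|^2\big)^{1/2}.\tag{3.6}$$
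To prove this, we describe $C_n$ by (2.1) and use no property of the numbers $\varepsilon_n$ except $\varepsilon_n\ge t_n\|y_n-x_0\|^2$. We may therefore translate and assume that $x_0=0$. Then $Q_n=\{v:\langle x_n,v\rangle\ge\|x_n\|^2\}$.

The pairs $(p,0)$ and $(y_n,\eta_n)$, $n\le N$, lie in the graph of $A+M$. Let $B$ be the extension of this finite set given by Lemma 2.3. If $0\in B0$, then (3.5) and $g_0=-y_0$ give
$$0\le\langle\lambda_0\eta_0,y_0\rangle\le-(1-\lambda_0L)\|y_0\|^2.$$
Then $y_0=x_0$, so $x_0$ is a solution, a contradiction. Hence Lemma 2.4 applies to $B$, and $0<R\le d$.

We have $\|x_0\|<R$. Suppose that $m\le N$ and $\|x_m\|<R$. By (2.3), Lemma 3.1 applies to the levels $s_n=\|x_n\|^2$, $n\le m$. We show by induction that its barycenters satisfy
$$c_n\in Q_n\cap\operatorname{int}C_n\qquad(0\le n\le m).\tag{3.7}$$
Clearly $c_0\in Q_0=H$. If $c_n\in Q_n$, then Lemma 3.2, (3.3) and (3.5) give $c_n\in\operatorname{int}C_n$. For $n<m$ it follows that $c_n\in Q_{n+1}$, that is, $\langle x_{n+1},c_n\rangle\ge s_{n+1}$. In (3.2) we have $\langle x_{n+1},w_n\rangle\le s_{n+1}$. Hence $\langle x_{n+1},c_{n+1}\rangle\ge s_{n+1}$, that is, $c_{n+1}\in Q_{n+1}$. This proves (3.7).

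By (3.7), the point $(1-\tau)c_m+\tau x_m$ lies in $C_m\cap Q_m$ for small $\tau>0$. Its norm is less than $R$, because $\|c_m\|\le R$ and $\|x_m\|<R$. So $x_{m+1}$ is defined and $\|x_{m+1}\|<R$.

Applying this for $m=0,\dots,N$ gives the first inequality in (3.6). For $m=N$, the relation $c_N\in Q_N$ and Lemma 2.4(i) give
$$\|x_N-c_N\|^2\le\|c_N\|^2-s_N\le d^2-s_N,\qquad\|c_N-p\|^2\le E\|b_\mu-p\|^2\le d^2-s_N.$$
The second inequality in (3.6) follows, and the claim is proved.

We now return to the original coordinates and prove convergence. By (3.6), $\{x_n\}$ is bounded. So is $\{y_n\}$, since $\|y_n-p\|\le(1+\lambda_nL)\|x_n-p\|$. By (2.3), $\sum\|x_{n+1}-x_n\|^2\le d^2$. Comparing this with (3.4), we find indices $n_1<n_2<\cdots$ such that
$$t_{n_k}\le\lambda_{n_k}^2/k,\qquad\|x_{n_k+1}-x_{n_k}\|\le\lambda_{n_k}/k.$$
The steps are bounded by (3.3). Thus $t_{n_k}\to0$ and $\varepsilon_{n_k}/\lambda_{n_k}^2\to0$. From $x_{n+1}\in C_n$ and (2.1) we get
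$$\|g_n\|\le2\|x_{n+1}-x_n\|+\sqrt{\varepsilon_n}.$$
Hence $g_{n_k}/\lambda_{n_k}\to0$. It follows that $g_{n_k}\to0$ and, by (3.5), $\eta_{n_k}\to0$.

By Lemma 2.1, a weak cluster point $w$ of $\{y_{n_k}\}$ solves (1.1). It is also a weak cluster point of $\{x_{n_k}\}$, so
$$d\le\|w-x_0\|\le\lim_{n\to\infty}\|x_n-x_0\|\le d.$$
Now (3.6) shows that $x_n\to p$. ∎

## 4. Lower bound theorem

In this section, we show that (3.3) is sharp up to a constant factor. We regard $\mathbb C$ as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. The value $t_n=0$, which gives the hybrid method without an anchor, is allowed.

**Theorem 4.1** *Let $L>0$, let $\{\lambda_n\}\subset(0,1/L]$ be nonincreasing and let $\{t_n\}\subset[0,1)$. Put $\mathcal N=\{n:t_n\le(\lambda_nL/4)^4\}$, and assume that*
$$\sum_{n\in\mathcal N}\lambda_nL\ge18.\tag{4.1}$$
*Let $H=\mathbb C$, $x_0=0$, $T=I$ and $Av=iL(v-1)$. Suppose that either*

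*(a) $M=-\frac12A$, or*

*(b) $M=0$ and $\mathcal N$ contains every index.*

*Then $A$ is monotone and $L$-Lipschitz, $M$ is maximal monotone and $VI(H,A,M)=\{1\}$, but (1.2) produces an iterate with $|x_N|>1$. Every later iterate that is defined satisfies $|x_n-1|\ge|x_N|-1>0$.*

**Proof** The mappings $A$ and $M$ are affine with skew linear parts, so the assertions about them are clear. The last assertion follows from (2.3). Suppose, for a contradiction, that every iterate that is defined satisfies $|x_n|\le1$.

Put $\ell_n=\lambda_nL$. In case (a) we have $(1-i\ell_n/2)(y_n-1)=(1-i\ell_n)(x_n-1)$. In both cases, therefore,
$$g_n=ik_ne^{i\gamma_n}(x_n-1),$$
where $\gamma_n=\arctan(\ell_n/2)$ and $k_n=\sin\gamma_n$ in case (a), while $\gamma_n=0$ and $k_n=\ell_n$ in case (b). The sequence $\{\gamma_n\}$ is nonincreasing.

If $x_n=0$ or $\operatorname{Im}x_n>0$, write
$$1-x_n=\rho_ne^{-i\theta_n},\quad\rho_n>0,\quad0\le\theta_n<\frac\pi2,\qquad\psi_n=\frac\pi2+\gamma_n-\theta_n\in(0,\pi).$$
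Then $|g_n|=k_n\rho_n$, and (2.2) becomes $C_n=\{v:\langle e^{i\psi_n},v-x_n\rangle\ge D_n\}$.

We first show by induction that every $x_n$ is defined, that $\{\theta_n\}$ is nondecreasing, and that
$$x_n=0\quad\text{or}\quad\psi_n\le\varphi_n:=\arg x_n<\pi.\tag{4.2}$$
This holds for $n=0$. Assume (4.2) for $n$. If $D_n\le0$, then $x_{n+1}=x_n$ and $\psi_{n+1}\le\psi_n$, so (4.2) persists.

Let $D_n>0$. If $x_n\neq0$, the triangle with vertices $0,1,x_n$ has the angles $\varphi_n$, $\theta_n$ and $\pi-\varphi_n-\theta_n$. Hence
$$0\le\varphi_n-\psi_n<\pi/2.\tag{4.3}$$
Whether or not $x_n=0$, it follows that $x_n+D_ne^{i\psi_n}\in C_n\cap Q_n$. So $x_{n+1}$ is defined. The optimality conditions for the projection onto two half-planes give
$$x_{n+1}=ax_n+ce^{i\psi_n},\qquad a\ge0,\quad c>0,$$
$$a\langle x_n,x_{n+1}-x_n\rangle=0,\qquad\langle e^{i\psi_n},x_{n+1}-x_n\rangle=D_n.$$
Here $c>0$ because $P_{Q_n}0=x_n\notin C_n$, and we take $a=0$ if $x_n=0$. In particular, $x_{n+1}\ne0$ and
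$$\psi_n\le\varphi_{n+1}<\pi.\tag{4.4}$$

If $a>0$, then $(1-a)|x_n|=c\cos(\varphi_n-\psi_n)>0$. So $a<1$ in every case, and (4.3) gives
$$s:=\langle x_{n+1}-x_n,-ie^{i\psi_n}\rangle=(1-a)\langle x_n,ie^{i\psi_n}\rangle\ge0.$$
Since $-ie^{i\psi_n}=e^{i(\gamma_n-\theta_n)}$, we have $x_{n+1}-x_n=(s+iD_n)e^{i(\gamma_n-\theta_n)}$. Therefore
$$\rho_{n+1}e^{-i(\theta_{n+1}-\theta_n)}=(\rho_n-s\cos\gamma_n+D_n\sin\gamma_n)-i(s\sin\gamma_n+D_n\cos\gamma_n).$$
The real part is positive because $|\theta_{n+1}-\theta_n|<\pi/2$. Hence
$$\tan(\theta_{n+1}-\theta_n)\ge\frac{D_n\cos\gamma_n}{\rho_n+D_n\sin\gamma_n}>0.\tag{4.5}$$
Thus $\theta_{n+1}>\theta_n$ and $\psi_{n+1}\le\psi_n$. Together with (4.4), this completes the induction.

Next, we estimate the increase of $\theta_n$ at an index satisfying
$$n\in\mathcal N\quad\text{and}\quad|g_n|^2\ge\ell_n^4/8.\tag{4.6}$$
Since $|x_n|\le1$, $|y_n|\le3$ and $t_n\le\ell_n^4/256$, we have
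$$\varepsilon_n\le11t_n\le\ell_n^4/16\le|g_n|^2/2.$$
So $D_n\ge k_n\rho_n/4$, and (4.5) yields
$$\tan(\theta_{n+1}-\theta_n)\ge\frac{k_n\cos\gamma_n}{4+k_n\sin\gamma_n}=\begin{cases}2\ell_n/(16+5\ell_n^2)&\text{in case (a)},\\ \ell_n/4&\text{in case (b)}.\end{cases}\tag{4.7}$$
In both cases,
$$\theta_{n+1}-\theta_n\ge\arctan(2\ell_n/21)\ge\ell_n/11.\tag{4.8}$$

We now prove that every $n\in\mathcal N$ satisfies (4.6). Let $x_n\ne0$. Since $|x_n|\le1$, the angle of the triangle at $1$ is at most its angle at $x_n$. Also, $\rho_n$ is at least the distance from $1$ to the ray through $x_n$. That is,
$$\frac\pi2-\theta_n\ge\frac{\varphi_n}2,\qquad\rho_n\ge\sin\big(\min\{\varphi_n,\pi/2\}\big).\tag{4.9}$$

In case (a), (4.2) and (4.9) give $\varphi_n\ge\gamma_n+\varphi_n/2$. So $\varphi_n\ge2\gamma_n$ and $\rho_n\ge\sin2\gamma_n$. The last inequality also holds if $x_n=0$. Hence, for every $n$,
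$$|g_n|^2\ge\sin^2\gamma_n\,\sin^22\gamma_n=\frac{\ell_n^4}{4(1+\ell_n^2/4)^3}\ge\frac{\ell_n^4}8.$$

In case (b), it suffices to show that $\rho_n\ge2\ell_n/5$ for all $n$. This holds for $n=0$. If it holds for $n$, then (4.6) holds, and hence so do (4.4) and (4.7). By (4.4) and (4.9),
$$\varphi_{n+1}\ge\frac\pi2-\theta_n\ge(\theta_{n+1}-\theta_n)+\frac{\varphi_{n+1}}2.$$
Thus $\varphi_{n+1}\ge2\arctan(\ell_n/4)$, and (4.9) gives $\rho_{n+1}\ge8\ell_n/(16+\ell_n^2)\ge2\ell_{n+1}/5$.

Consequently (4.8) holds for all $n\in\mathcal N$. Since $\{\theta_n\}$ is nondecreasing and lies in $[0,\pi/2)$, we obtain $\sum_{n\in\mathcal N}\ell_n\le11\pi/2<18$. This contradicts (4.1). ∎

**Remark 4.1** Take the mappings of case (a), but with nonincreasing steps and with weights satisfying (3.3) and (3.4). By Theorem 3.1 and (3.6), $x_n\to1$ and $|x_n|<1$. The proof of (4.2) did not use (4.1), so (4.2) still holds. It shows that the angle of the triangle at $x_n\ne0$ is at most $\pi/2-\gamma_n$. Hence $\langle x_n,x_n-1\rangle>0$, that is, $1\notin Q_n$. The iterates converge to the solution although every $Q_n$ after the first move excludes it.

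The weights also cannot be too large.

**Proposition 4.1** *Let $L>0$, $\lambda_n>0$ and $t_n\in[0,1)$. Suppose that $\Lambda:=\sum_{n:\,t_n\le\delta\lambda_n^2}\lambda_n<\infty$ for some $\delta>0$. Then there is a monotone $L$-Lipschitz mapping $A$ on $\mathbb R$, with a unique zero, for which (1.2) with $M=0$, $T=I$ and $x_0=1$ does not converge to that zero.*

**Proof** Take $Av=av$, where $0<a\le\min\{L,\sqrt\delta\}$ and $a\Lambda\le1$. As long as $0<x_n\le1$, Lemma 2.2 gives $x_{n+1}=x_n-\max\{D_n,0\}$ and $D_n\le a\lambda_n/2$. Since $\varepsilon_n\ge t_nx_n^2$, the inequality $D_n>0$ forces $t_n<a^2\lambda_n^2\le\delta\lambda_n^2$. By induction, $x_n\ge1-a\Lambda/2\ge1/2$ for all $n$. ∎

**Corollary 4.1** *Let $L,q>0$. Let $\{\lambda_n\}$ be positive and nonincreasing, with $\lambda_n\to0$, $10\lambda_0L<1$ and $\sum\lambda_n^2=\infty$. Put $t_n=(10\lambda_nL)^q$ and $T=I$. The following are equivalent:*

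*(i) For every $H$, every monotone $L$-Lipschitz $A$, every maximal monotone $M$ with $VI(H,A,M)\neq\emptyset$ and every $x_0$, the sequence (1.2) is well defined and converges strongly to a solution of (1.1).*

*(ii) $2<q\le4$.*

**Proof** For $2<q\le4$, use Theorem 3.1. For $q\le2$, use Proposition 4.1 with $\delta=L^2$, for which the sum is empty. For $q>4$, the set $\mathcal N$ contains all large $n$ and $\sum\lambda_n=\infty$, so Theorem 4.1(a) applies. ∎

The next result explains why $T$ and the weights had to be restricted.

**Proposition 4.2** *(i) Let $A:H\to H$ be any mapping and let $\alpha>0$. If the conclusion of Theorem A holds for all $M$, $T$, $x_0$, $\{t_n\}$ and $\{\lambda_n\}$ admitted there, then $A$ is $\alpha$-inverse-strongly monotone.*

*(ii) For every $L>0$ there is a problem in the plane, with $A$ monotone and $L$-Lipschitz, $M=0$, $T$ nonexpansive and a unique common solution, on which (1.2) fails for all choices of steps and weights.*

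**Proof** (i) Fix $\lambda\in(0,2\alpha)$. Suppose that $u=(x-\lambda Ax)-(p-\lambda Ap)$ satisfies $\|u\|=k\|x-p\|$ with $x\ne p$ and $k>1$. Take $x_0=x$, $\lambda_n=\lambda$, the constant mapping $M=-Ap$, and
$$Tv=p-\frac{\langle v-p,u\rangle}{\|u\|\,\|x-p\|}(x-p).$$
Then $T$ is nonexpansive, $p$ is a common solution, $y_0=p+u$ and $g_0=(1+k)(x-p)$. By (2.2), $\|x_1-x_0\|$ tends to $(1+k)\|x-p\|/2$ as $t_0\to0$. So for small $t_0$ it exceeds the distance from $x_0$ to the common solutions. By (2.3), the conclusion of Theorem A then fails.

Hence $I-\lambda A$ is nonexpansive, that is, $2\langle x-y,Ax-Ay\rangle\ge\lambda\|Ax-Ay\|^2$ for all $x,y$. Let $\lambda\uparrow2\alpha$.

(ii) On $\mathbb C$ take $Av=iLv$, $Tv=\operatorname{Re}v$ and $x_0=1$. The only common solution is $0$. If $x_n=1$, then $Ty_n=1$, so $x_{n+1}=1$ by Lemma 2.2. ∎

**Remark 4.2** We have not determined the best constant between the $1/4$ of Theorem 4.1 and the $10$ of (3.3). Theorem 4.1 is proved only for nonincreasing steps. Proposition 4.1 shows that (3.4) is necessary only in the weaker form with summands $\lambda_n$.

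## 5. Applications

In this section, we return to common solutions. Proposition 4.2(ii) shows that a general nonexpansive mapping cannot stay in the formula for $z_n$. It can instead be moved into the forward step.

**Theorem 5.1** *Let $A:H\to H$ be monotone and Lipschitz, $M$ be maximal monotone and $S:H\to H$ be nonexpansive, with $\Omega=F(S)\cap VI(H,A,M)\ne\emptyset$. Let $L>0$ be a Lipschitz constant of $A+I-S$, and let $\lambda_n>0$ and $t_n$ satisfy (3.3) and (3.4). Put*
$$y_n=J_{M,\lambda_n}\big(x_n-\lambda_n(Ax_n+x_n-Sx_n)\big),\qquad z_n=t_nx_0+(1-t_n)y_n,$$
*and define $C_n$, $Q_n$ and $x_{n+1}$ as in (1.2). Then $x_n\to P_\Omega x_0$.*

**Proof** The mapping $A+I-S$ is monotone. By Theorem 3.1, it suffices to show that $VI(H,A+I-S,M)=\Omega$. The inclusion $\supset$ is clear. Conversely, let $Su-u\in(A+M)u$ and $p\in\Omega$. Nonexpansiveness of $S$ and monotonicity of $A+M$ give
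$$\|u-Su\|^2\le2\langle u-Su,u-p\rangle\le0.$$
So $Su=u$, and then $u\in\Omega$. ∎

Theorem 4.1 of [1] treats $k$-strict pseudocontractions with $k<1$. The next corollary covers Lipschitz mappings with $k=1$.

**Corollary 5.1** *Let $S:H\to H$ be nonexpansive and $U:H\to H$ be a Lipschitz pseudocontraction, with $F(S)\cap F(U)\ne\emptyset$. Let $L>0$ be a Lipschitz constant of $2I-S-U$, and let $\lambda_n>0$ and $t_n$ satisfy (3.3) and (3.4). Put*
$$y_n=(1-2\lambda_n)x_n+\lambda_n(Sx_n+Ux_n),\qquad z_n=t_nx_0+(1-t_n)y_n,$$
*and define $C_n$, $Q_n$ and $x_{n+1}$ as in (1.2). Then $x_n\to P_{F(S)\cap F(U)}x_0$. This becomes false if the constant $10$ in (3.3) is replaced by $1/4$.*

**Proof** Apply Theorem 5.1 with $A=I-U$ and $M=0$. For the last assertion, take $H=\mathbb C$, $x_0=0$, $S=I$, $Uv=v-iL(v-1)$, $\lambda_nL=(n+1)^{-1/2}$ and $t_n=(\lambda_nL/4)^4$. Then (3.4) holds, and Theorem 4.1(b) applies. ∎
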